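# Lags Cost a Cube Root: Nearly Tight Limits on the Weighted MinHash Guarantee for Inner Product Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted MinHash estimates an inner product from sketches of size $O(1/\epsilon^2)$, with an error that shrinks with the overlap between the two supports. We determine how much of this guarantee can be kept when the vectors are aligned only after sketching, at one of $L$ consecutive lags. The weaker guarantee of linear sketching can be kept at no cost in size, but the Weighted MinHash guarantee cannot. For small $\epsilon$, for $L$ above an absolute constant, and in dimension $n\ge\epsilon^{-8}$, every sketch that achieves it has $\Omega(\min\{(L/\log L)^{1/3}/\epsilon^2,\ 1/\epsilon^4\})$ bits, even for binary vectors and with shared randomness. We give a sketch that matches this bound up to polylogarithmic factors in $n/\epsilon$, improving on the $O(\sqrt L/\epsilon^2)$ size given by existing techniques. We also prove a version of the lower bound for every sufficiently small overlap $\gamma$. Up to logarithms, the factor of $\gamma$ that Weighted MinHash saves in size becomes $\min\{1,\gamma L^{1/3}\}$.

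## 1 Introduction

Many statistics of a join between two tables are inner products $\langle\mathbf a,\mathbf b\rangle$ of vectors indexed by the join key. They can be estimated from short sketches $\mathcal S(\mathbf a)$ and $\mathcal S(\mathbf b)$, computed separately from a shared random seed. Linear sketches of size $O(1/\epsilon^2)$ have error $\epsilon\|\mathbf a\|\|\mathbf b\|$ [Alon et al., 1999]. Bessa et al. [2023] showed that Weighted MinHash (WMH) sketches of the same size have error
$$\epsilon\max\left(\|\mathbf a_{\mathcal I}\|\|\mathbf b\|,\ \|\mathbf a\|\|\mathbf b_{\mathcal I}\|\right),$$
where $\mathcal I$ is the intersection of the supports. When a $\gamma$ fraction of the mass overlaps, this reduces the size needed for a given error by a factor of $\gamma$.

The WMH bound is already optimal for binary vectors [Pagh et al., 2014]. However, it assumes that both sketches know in advance which index of $\mathbf a$ will meet which index of $\mathbf b$. We ask how far the result can be strengthened by weakening that assumption, so that the alignment is known only up to a shift.

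Let $\mathbf a,\mathbf b\in\mathbb R^n$, with entries outside $\{1,\dots,n\}$ equal to zero. For a *lag* $t$, define
$$z_t=\sum_i\mathbf a[i]\,\mathbf b[i+t],\qquad \mathcal I_t=\{i:\mathbf a[i]\ne0\text{ and }\mathbf b[i+t]\ne0\},$$
$$\Delta_t=\max\left(\|\mathbf a_{\mathcal I_t}\|\|\mathbf b\|,\ \|\mathbf a\|\|\mathbf b_{\mathcal I_t+t}\|\right).$$
For $2\le L\le n$, an *$L$-lag sketch* consists of a sketching function $\mathcal S$ and an estimator $\mathcal F(\mathcal S(\mathbf a),\mathcal S(\mathbf b),t)$ for $z_t$, where $t\in\{0,\dots,L-1\}$. Only the estimator sees $t$. The seed is not counted in the size, and all guarantees are for each fixed triple $(\mathbf a,\mathbf b,t)$. The *WMH guarantee* is error $\epsilon\Delta_t$.

**What Existing Methods Give.** One can store a WMH sketch of every shift, for size $O(L/\epsilon^2)$. A better approach writes $t=t_1\lceil\sqrt L\rceil+t_0$, and sketches the short shifts of $\mathbf a$ and the long shifts of $\mathbf b$. This gives size $O(\sqrt L/\epsilon^2)$, in line with square-root bounds for circular Hamming sketches [Crouch and McGregor, 2011; Golan et al., 2020].

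For the weaker error $\epsilon\|\mathbf a\|\|\mathbf b\|$, lags are free. A shift only changes the phases of Fourier coefficients, so the threshold sampling method of Daliri et al. [2024] can be run in the frequency domain.

**Fact 1.** For all $\epsilon,\delta\in(0,1/2)$ and all $L$, there is an $L$-lag sketch with $O(\log(1/\delta)/\epsilon^2)$ numbers and error at most $\epsilon\|\mathbf a\|\|\mathbf b\|$ with probability $1-\delta$.

So sampling positions exploits small overlap, and sampling frequencies tolerates lags. To our knowledge, no earlier lower bound rules out a sketch of $O(1/\epsilon^2)$ numbers that does both.

| Method | Error | Size for $L$ lags |
|---|---|---|
| Threshold sampling of frequencies (Fact 1) | $\epsilon\lVert\mathbf a\rVert\lVert\mathbf b\rVert$ | $O(1/\epsilon^2)$ |
| WMH on short and long shifts | $\epsilon\Delta_t$ | $O(\sqrt L/\epsilon^2)$ |
| **Our sketch** | $\epsilon\Delta_t$ | $\tilde O(\min\{L^{1/3}/\epsilon^2,\ 1/\epsilon^4\})$ |
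| **Our lower bound, for every sketch** | $\epsilon\Delta_t$ | $\tilde\Omega(\min\{L^{1/3}/\epsilon^2,\ 1/\epsilon^4\})$ bits |

*Table 1: Sizes for constant success probability. Tildes hide logarithmic factors. The lower bound holds under the assumptions of Theorem 2.*

### 1.1 Our Contributions

We show that no such sketch exists, and we find the size that is needed.

**Theorem 2 (Main Result).**

1. There are absolute constants $\epsilon_0,L_0>0$ for which the following holds. Let $0<\epsilon\le\epsilon_0$, $n\ge\epsilon^{-8}$ and $L_0\le L\le n$. Any $L$-lag sketch with error at most $\epsilon\Delta_t$ with probability $2/3$, for all $\mathbf a,\mathbf b\in\{0,1\}^n$ and all lags, uses
$$\Omega\left(\min\left\{\frac{(L/\log L)^{1/3}}{\epsilon^2},\ \frac1{\epsilon^4}\right\}\right)\text{ bits.}$$
2. For all $\epsilon,\delta\in(0,1/2)$ and $2\le L\le n$, there is an $L$-lag sketch with error at most $\epsilon\Delta_t$ with probability $1-\delta$, for all $\mathbf a,\mathbf b\in\mathbb R^n$ and all lags, that stores
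$$O\left(\log\frac1\delta\cdot\min\left\{\frac{L^{1/3}\log L\,\log(L/\epsilon)}{\epsilon^2},\ \frac1{\epsilon^4}\right\}\right)\text{ numbers.}$$
For integer inputs of magnitude $n^{O(1)}$, each number takes $O(\log(n/\epsilon))$ bits.

In particular, polynomially many lags square the size needed for the WMH guarantee. The lower bound places no restriction on the sketch or the estimator. It follows from a stronger statement, in which the sketch may be tuned to a known level of overlap.

**Theorem 3 (Lower Bound at Each Overlap).** There are absolute constants $c,L_0>0$ for which the following holds. Let $0<\gamma\le c$, $0<\sigma\le c\gamma$, $n\ge\sigma^{-4}$ and $L_0\le L\le n$. Then there is an $N$ with the following property. Suppose an $L$-lag sketch has error at most $\sigma N$ with probability $2/3$ whenever $\mathbf a,\mathbf b\in\{0,1\}^n$ each have at most $N$ ones and $z_t\le\gamma N$. Then it uses
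$$\Omega\left(\frac1{\sigma^2}\cdot\min\left\{1,\ \gamma\left(\frac L{\log L}\right)^{1/3}\right\}\right)\text{ bits.}$$

On these inputs $\Delta_t\le\sqrt\gamma N$, so WMH solves the problem without lags in size $O(\gamma/\sigma^2)$. With lags, Fact 1 and Theorem 2 give size $\tilde O(\min\{1,\gamma L^{1/3}\}/\sigma^2)$, which matches Theorem 3 up to logarithms. Once $L/\log L\ge\gamma^{-3}$, the lower bound is $\Omega(1/\sigma^2)$ bits, and the advantage of small overlap is gone. These results are asymptotic, and we have not optimized the constants.

### 1.2 Motivating Application: Dataset Search with Delayed Effects

Bessa et al. motivate their sketch with an analyst who searches for tables that explain taxi ridership, joining them by date. Such relationships often involve a delay. A storm may affect traffic on the following day, and two event logs may have an unknown clock offset. The right lag depends on the pair of tables, so it is unavailable when the collection is sketched.

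For one-to-one joins, the lagged join size and the lagged post-join sums all have the form $z_t$. Theorem 2 with $\delta=1/(3L)$ estimates such a quantity at all $L$ lags simultaneously, with the error at each lag governed by the overlap at that lag. Theorem 3 applies already to the join size.

### 1.3 Paper Roadmap

Section 2 covers related work. Section 3 analyzes two basic sampling methods and explains the exponent $1/3$. Section 4 presents the lower bound and Section 5 the matching sketch. Appendix A contains the remaining proofs.

## 2 Related Work

**Overlap-Sensitive Sketches.** Daliri et al. [2024] obtain the WMH guarantee with threshold and priority sampling, and Daliri et al. [2025] extend these methods to matrix products. Both works fix the alignment in advance.

The closest lower bound is that of Pagh et al. [2014], which is proved through one-way communication. That model cannot detect the cost of lags. Suppose the estimator holds all of $\mathbf b$, and each $\mathbf a[i]$ is kept independently with probability $\min(1,m\,\mathbf a[i]^2/\|\mathbf a\|^2)$. Inverse probability weighting then has variance at most $\Delta_t^2/m$ at every lag, and the same holds with the roles reversed. Our proof must therefore use the fact that *both* vectors are compressed. Gaps between simultaneous and one-way messages are known for other problems [Babai et al., 2003].

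**Sketching Under Shifts.** Crouch and McGregor [2011] and Golan et al. [2020] sketch Hamming distance under cyclic shifts. Andoni et al. [2013] prove a lower bound for linear homomorphic sketches in terms of the number of divisors of $n$. These works seek accuracy for nearly equal inputs, whereas the WMH guarantee is strongest for nearly disjoint ones. Fourier sampling appears in [Crouch and McGregor, 2011] and in recent streaming algorithms [Uznański, 2026], and we do not count Fact 1 as a contribution.

**Techniques.** Fisher information has been used to prove lower bounds for estimation from short messages [Hadar et al., 2019; Barnes et al., 2020]. Our final step follows the idea of the van Trees inequality [Gill and Levit, 1995], and Lemma 5 uses the connection between entropy and hypercontractivity [Ahlswede and Gács, 1976]. The new ingredient is a bound on what two messages reveal jointly under a random lag. Our sketch combines soft thresholding [Donoho and Johnstone, 1994] with the randomized telescoping sum of Rhee and Glynn [2015]. Its random budgets resemble precision sampling [Andoni et al., 2011].

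## 3 Warmup: Sampling Frequencies and Sampling Positions

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. In this section $\mathbf u,\mathbf v\in\mathbb R^\ell$ are indexed cyclically, and
$$A=\|\mathbf u\|^2,\qquad B=\|\mathbf v\|^2,\qquad D=A+B,\qquad z=\sum_i\mathbf u[i]\mathbf v[i+t].$$
Let $w$ be the sum of $\mathbf u[i]^2+\mathbf v[i+t]^2$ over those $i$ for which both entries are non-zero. The AM–GM and Cauchy–Schwarz inequalities give
$$|z|\le w/2\qquad\text{and}\qquad z^2\le w\min(A,B).\tag{1}$$
Both methods below have a rate $r>0$, and neither uses $t$ when sampling.

**Frequency sampling.** Fix a precision $\rho\in(0,1)$. Let $\hat{\mathbf u}$ be the unitary discrete Fourier transform of $\mathbf u$. Round its real and imaginary parts toward zero to multiples of $\rho\|\mathbf u\|/\sqrt{2\ell}$, and call the result $\tilde{\mathbf u}$. Using shared independent uniform variables $U_\xi\in[0,1]$, keep $\tilde{\mathbf u}[\xi]$ if $U_\xi\le r|\tilde{\mathbf u}[\xi]|^2$. Do the same for $\mathbf v$. The estimate is
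$$\operatorname{Re}\sum_{\xi\text{ kept by both}}\frac{\overline{\tilde{\mathbf u}[\xi]}\,\tilde{\mathbf v}[\xi]\,e^{2\pi\mathrm i\xi t/\ell}}{\min(1,\ r|\tilde{\mathbf u}[\xi]|^2,\ r|\tilde{\mathbf v}[\xi]|^2)}.$$

**Lemma 1.** Frequency sampling keeps at most $rA$ and $rB$ coefficients in expectation. Its mean squared error is at most $D/r+\rho^2D^2$.

**Position sampling.** Keep $\mathbf u[i]$ with probability $p_i=\min(1,r(\mathbf u[i]^2+A/\ell))$, and keep $\mathbf v[j]$ with probability $p'_j=\min(1,r(\mathbf v[j]^2+B/\ell))$. All choices are independent, including between the two vectors. The estimate is the sum of $\mathbf u[i]\mathbf v[i+t]/(p_ip'_{i+t})$ over those $i$ for which both entries were kept.

**Lemma 2.** Position sampling keeps at most $2rA$ and $2rB$ entries in expectation. It is unbiased, with variance at most $\frac wr\left(1+\frac{2\ell}{rD}\right)$. It is exact if $r\min(A,B)\ge\ell$.

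**Shrinking.** Let $\operatorname{shrink}_\tau(y)=\operatorname{sign}(y)\max(|y|-\tau,0)$. If $|y-z|\le\tau$, this value lies between $0$ and $z$, and
$$(\operatorname{shrink}_\tau(y)-z)^2\le\min(|z|,2\tau)^2\le2\tau|z|.\tag{2}$$
This already gives the $1/\epsilon^4$ upper bound in Theorem 2. Store the norms and scale $\mathbf a,\mathbf b$ to unit vectors, so that $|z_t|\le\Delta_t^2$. Apply Fact 1 with accuracy $\tau=\epsilon^2/2$ and shrink the result. By (2), the error is at most $\epsilon\Delta_t$.

**Where the cube root comes from.** As a heuristic, consider two sets of about $L$ keys in a window of length $O(L)$, with an $\omega$ fraction matching at lag $t$. If $t$ is known, MinHash finds a match with $1/\omega$ samples. If it is not, frequency sampling needs $1/\omega^2$ samples and position sampling needs $\sqrt{L/\omega}$. At $\omega=L^{-1/3}$ both cost $L^{2/3}$, which is $L^{1/3}$ times the cost of MinHash. Our hard inputs consist of many such windows.

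## 4 Main Result: The Lower Bound

We work with strings $x,y$ over $\{0,+1,-1\}$, whose positions we call *slots*. Encode these symbols as $(0,0)$, $(1,0)$ and $(0,1)$ to obtain binary vectors $\mathbf a$ and $\mathbf b$. Then
$$z_{2t}=|\{i:x_i=y_{i+t}\ne0\}|.$$
Once the seed is fixed, $m$-bit sketches are functions $f(x)$ and $g(y)$ with at most $2^m$ values each.

**The Hard Distribution.** For an integer $T$, put
$$p=\frac1{12\ln T},\qquad\omega=\omega(T)=(pT)^{-1/3}.$$
Fix a constant $T_0\ge3$ such that $\omega\le\min(p/16,\ 1/40000)$ for all $T\ge T_0$, and assume $T\ge T_0$. The string $x$ consists of $K$ consecutive blocks $\mathcal B_1,\dots,\mathcal B_K$ of $T$ slots each. The string $y$ has these blocks and one more, $\mathcal B_{K+1}$.

Some of the first $K$ blocks are *active*. An active block has $\omega_k=\omega$ and a parameter $\theta_k\in[0,1/2]$. An inactive block has $\omega_k=\theta_k=0$. Draw $t$ uniformly from $\{0,\dots,T-1\}$. Then, independently for each $k\le K$ and $i\in\mathcal B_k$, draw the pair $(x_i,y_{i+t})$ as follows.

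| Type | Probability | Value of $(x_i,y_{i+t})$ |
|---|---|---|
| tied | $p\omega_k\theta_k$ | two copies of one uniform sign |
| free | $p\omega_k(1-\theta_k)$ | two independent uniform signs |
| left | $p(1-\omega_k)$ | (uniform sign, $0$) |
| right | $p(1-\omega_k)$ | ($0$, uniform sign) |
| empty | $1-2p+p\omega_k$ | $(0,0)$ |

Each unpaired slot of $y$ is independently a uniform sign with probability $p$, and zero otherwise. For a fixed active set, call this law $\mathbb P_\theta$. Given $t$, the count $z_{2t}$ is a sum of independent indicators. Since $p\omega T=\omega^{-2}$, its mean is
$$\psi(\theta)=\frac1{2\omega^2}\sum_{k\text{ active}}(1+\theta_k).\tag{3}$$

**Charging a Sketch to Slots.** An arbitrary sketch need not store any particular slot, so we first define how much it spends on each one. A *pattern* is a string $v$ over $\{0,+1,-1,\star\}$. A *random completion* of $v$ replaces its stars by independent uniform signs. For a random completion $x$ of $v$, define
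$$h_i(v)=\mathbb E\left[\mathbb E[x_i\mid f(x)]^2\right]\ \text{ if }v_i=\star,\qquad h_i(v)=0\ \text{ otherwise}.$$
Define $h'_j$ in the same way from $g$.

**Lemma 3.** For every pattern $v$, the following hold, and likewise for $h'$.

1. $0\le h_i(v)\le1$ and $\sum_ih_i(v)\le2m$.
2. Form $\bar v$ by independently replacing each star of $v$ by a uniform sign, with a probability that is at most $1/2$ and may depend on the slot. Then $h_i(v)\le2\,\mathbb E\,h_i(\bar v)$.

The *reference pattern* has independent symbols, equal to $0,\star,+1,-1$ with probabilities $1-p,\ p/2,\ p/4,\ p/4$. Let $\eta_i$ and $\eta'_j$ be the means of $h_i$ and $h'_j$ on the reference pattern. The *load* of block $k\le K$ is
$$m_k=\sum_{i\in\mathcal B_k}\eta_i+\sum_{j\in\mathcal B_k\cup\mathcal B_{k+1}}\eta'_j.$$
Loads do not depend on $t$, $\theta$ or the active set, and Lemma 3 gives $\sum_km_k\le6m$. Call a block *light* if $m_k\le\omega^{-2}$. The main step of the proof shows that the sketches respond only weakly to the parameters of light blocks.

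**Lemma 4 (Sensitivity).** Fix the active set and a set $G$ of light active blocks. Let $\theta'=\theta+s\mathbf 1_G$, where $s\ge0$ and all entries of $\theta$ and $\theta'$ lie in $[0,1/2]$. For every event $\mathcal E$ determined by $(t,f(x),g(y))$,
$$|\mathbb P_{\theta'}(\mathcal E)-\mathbb P_\theta(\mathcal E)|\le22\,s\sqrt{|G|}.$$

The proof bounds the derivative of $\mathbb P_\theta(\mathcal E)$ through the entrywise product of two covariance matrices, one for each sketch. The off-diagonal entries contribute about $\omega^2m_k$ per block, and the diagonal entries about $\omega m_k^2/(pT)$. These are the rates of frequency sampling and position sampling, now derived for arbitrary sketches.

The diagonal is the delicate part. The supports of $x$ and $y$ are dependent, so the sketches might use the data to agree on where to look without knowing $t$. The next inequality shows that, at density $p=1/(12\ln T)$, this gains them little.

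**Lemma 5.** Let $0<p<1/12$, and let $(X_j,Y_j)$ be finitely many independent pairs over a finite alphabet containing $0$. Suppose that each pair either has a constant member, or satisfies $\Pr[X_j\ne0]=\Pr[Y_j\ne0]=p$ and
$$\Pr[X_j=\alpha,Y_j=\beta]\le\Pr[X_j=\alpha]\Pr[Y_j=\beta]\quad\text{for all }\alpha,\beta\ne0.$$
Then all functions $F,F'$ with values in $[0,1]$ satisfy
$$\mathbb E[F(X)F'(Y)]\le\left(\mathbb EF(X)\cdot\mathbb EF'(Y)\right)^{1-12p}.$$

To deduce Theorem 3, we activate $q\approx(\gamma/\sigma)^2$ random blocks out of $K\approx q\omega/\gamma$. If $m\ll K/\omega^2$, most active blocks are light. Raising their parameters by a small multiple of $1/\sqrt q$ then moves the answer by more than twice the allowed error, while Lemma 4 shows that the sketches barely change. The details are in Appendix A.2.

## 5 A Matching Sketch

Store the norms and assume $\|\mathbf a\|=\|\mathbf b\|=1$. Put $\ell=2L$. For $k=0,\dots,\lceil n/L\rceil-1$, define the length-$\ell$ windows
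$$\mathbf u_k=(\mathbf a[kL+1],\dots,\mathbf a[kL+L],0,\dots,0),\qquad\mathbf v_k=(\mathbf b[kL+1],\dots,\mathbf b[kL+2L]).$$
Every vector is sketched in both roles, so there is a single sketching function. Let $A_k,B_k,D_k,w_k,z^{(k)}$ be the quantities of Section 3 for $(\mathbf u_k,\mathbf v_k)$. Since $t<L$, no non-zero term wraps around. Hence
$$\sum_kz^{(k)}=z_t,\qquad\sum_kw_k\le2\Delta_t^2,\qquad\sum_kA_k=1,\qquad\sum_kB_k\le2.\tag{4}$$

The overlap may be concentrated in a few windows or spread thinly over many. The first case calls for a rough look at many windows, and the second for a close look at a few. We cover both by giving each window a random, shared level of precision. Set
$$M=400\,\ell^{1/3}/\epsilon^2,\qquad r_j=2^jM,\qquad\rho=\ell^{-1/3},$$
and let $\lambda$ be the least odd integer with $\lambda\ge8\ln(20M)$. The seed provides independent integers $J_k\ge0$ with $\Pr[J_k\ge j]=2^{-j}$. It also provides independent sampling randomness for every window, level and repetition.

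**Algorithm 1: Sketch.** For each window $\mathbf u_k$ (and likewise for $\mathbf v_k$, using $B_k$):

1. If $r_{J_k}A_k<1$, store nothing.
2. If $r_{J_k}A_k\ge\ell$, store $k$ and the whole window.
3. Otherwise, store $k$ and $A_k$. For each $0\le j\le J_k$ with $r_jA_k\ge1$, also store one position sample and $\lambda$ independent frequency samples, all at rate $r_j$.

**Algorithm 2: Estimate.** Put $Y_{k,-1}=0$. For $j\ge0$, define $Y_{k,j}$ by the first rule that applies.

1. If $r_j\min(A_k,B_k)<1$, then $Y_{k,j}=0$.
2. If $r_jD_k<\ell^{2/3}$, then $Y_{k,j}$ is the median of the $\lambda$ frequency estimates at rate $r_j$, shrunk by $\tau_{k,j}=3\sqrt{D_k/r_j}$.
3. Otherwise, $Y_{k,j}$ is the position estimate at rate $r_j$.

Return $\sum_k\sum_{j=0}^{J_k}2^j(Y_{k,j}-Y_{k,j-1})$, multiplied by the stored norms.

This sum can be computed from the sketches. If window $k$ is missing from either sketch, rule 1 applies for all $j\le J_k$ and the window contributes zero. Otherwise $A_k$ and $B_k$ are known, and every required sample is either stored or can be regenerated from a whole window. Appendix A.3 proves that this sketch satisfies part 2 of Theorem 2.

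## A Additional Proofs

### A.1 Warmup Analysis

**Proof of Lemma 1.** Rounding gives $\|\tilde{\mathbf u}\|\le\|\mathbf u\|$ and $\|\tilde{\mathbf u}-\hat{\mathbf u}\|\le\rho\|\mathbf u\|$, and likewise for $\mathbf v$. The first inequality bounds the expected size. By Parseval's identity, $z=\sum_\xi\overline{\hat{\mathbf u}[\xi]}\hat{\mathbf v}[\xi]e^{2\pi\mathrm i\xi t/\ell}$. The bias is therefore at most $2\rho\sqrt{AB}\le\rho D$.

The terms of the estimate are independent. A term kept with probability $0$ or $1$ has no variance. Any other term has second moment at most $\max(|\tilde{\mathbf u}[\xi]|^2,|\tilde{\mathbf v}[\xi]|^2)/r$. So the variance is at most $D/r$. ∎

**Proof of Lemma 2.** The claims on size, bias and exactness follow from the definition. The variance is the sum of $\mathbf u[i]^2\mathbf v[j]^2\,(1/(p_ip'_j)-1)$ over the non-zero terms, where $j=i+t$. By symmetry assume $A\ge D/2$.

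- If $p_i=p'_j=1$, the term is zero.
- If only $p_i=1$, the term is at most $\mathbf u[i]^2/r$. If only $p'_j=1$, it is at most $\mathbf v[j]^2/r$.
- If neither equals $1$, then $p_i\ge rD/(2\ell)$ and $p'_j\ge r\mathbf v[j]^2$, so the term is at most $2\ell\,\mathbf u[i]^2/(r^2D)$.

Summing gives the bound. ∎

**Proof of Fact 1.** Store the norms, normalize, and pad with zeros to length $\ell=2n$. Apply Lemma 1 with $r=16/\epsilon^2$ and $\rho=\epsilon/8$. The mean squared error is below $\epsilon^2/5$, so the error exceeds $\epsilon$ with probability at most $1/5$. Discard a sketch that exceeds $100$ times the bound on its expected size. This adds at most $2/100$ to the failure probability. Finally, take the median of $O(\log(1/\delta))$ independent copies. ∎

### A.2 Lower Bound Analysis

**Proof of Lemma 3.** Clearly $0\le h_i\le1$. The starred signs are independent, so $\sum_{i:v_i=\star}I(x_i;f(x))\le I(x;f(x))\le m\ln2$, with information measured in nats. Pinsker's inequality gives $I(x_i;f(x))\ge h_i(v)/2$. This proves part 1.

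For part 2, assume $v_i=\star$, and let $\mathcal R$ be the set of replaced slots. Given $\mathcal R$, a random completion of $\bar v$ is a random completion of $v$. If $i\notin\mathcal R$, Jensen's inequality gives
$$\mathbb E[h_i(\bar v)\mid\mathcal R]=\mathbb E\left[\mathbb E[x_i\mid f(x),x_{\mathcal R}]^2\right]\ge h_i(v).$$
The event $i\notin\mathcal R$ has probability at least $1/2$. ∎

**Proof of Lemma 5.** Put $\kappa=1/(1-12p)$. We show that all non-negative $F,F'$ satisfy
$$\mathbb E[F(X)F'(Y)]\le\|F(X)\|_\kappa\|F'(Y)\|_\kappa.\tag{5}$$
This suffices, because $\|F\|_\kappa\le(\mathbb EF)^{1/\kappa}$ when $0\le F\le1$.

*One pair.* If one member is constant, (5) is immediate. Otherwise normalize so that $\mathbb EF=\mathbb EF'=1$. Put $d=\mathbb E|F-F(0)|$ and $d'=\mathbb E|F'-F'(0)|$.

The array $C(\alpha,\beta)=\Pr[X=\alpha,Y=\beta]-\Pr[X=\alpha]\Pr[Y=\beta]$ has zero row and column sums. Hence
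$$\mathbb E[FF']-1=\sum_{\alpha,\beta\ne0}C(\alpha,\beta)\,(F(\alpha)-F(0))\,(F'(\beta)-F'(0)).$$
In this sum $-\Pr[X=\alpha]\Pr[Y=\beta]\le C(\alpha,\beta)\le0$, so a term is positive only when the two differences have opposite signs. The negative part of $F-F(0)$ has mean at most $pF(0)\le p/(1-p)\le2p$, and likewise for $F'$. Therefore
$$\mathbb E[FF']-1\le d\min(d',2p)+d'\min(d,2p)\le d\min(d,2p)+d'\min(d',2p),\tag{6}$$
where the last step is the rearrangement inequality.

Let $H=\mathbb E[F\ln F]$ and $d_0=\mathbb E[\,|F-1|\,\mathbf 1_{X\ne0}]$. Since $\mathbb EF=1$, we have $(1-p)|F(0)-1|\le d_0$, and so $d\le d_0+p|F(0)-1|\le2d_0$. We use the inequality $u\ln u-u+1\ge(u-1)^2/(2+|u-1|)$, valid for $u\ge0$. Together with Cauchy–Schwarz on the event $X\ne0$, it gives
$$H\ge\frac{d_0^2}{2p+d_0}\ge\frac{d^2}{8p+2d}\ge\frac{d\min(d,2p)}{12p}.$$
The same holds for $H'=\mathbb E[F'\ln F']$. By (6), $\mathbb E[FF']\le e^{12p(H+H')}$. Jensen's inequality under the density $F$ gives
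$$\ln\|F\|_\kappa=\tfrac1\kappa\ln\mathbb E[F\cdot F^{\kappa-1}]\ge\tfrac{\kappa-1}\kappa H=12pH,$$
and likewise for $F'$. This proves (5) for one pair.

*Many pairs.* Condition on the last pair and apply (5) inductively to the others. Then apply the one-pair case to $\alpha\mapsto\|F(\cdot,\alpha)\|_\kappa$ and $\beta\mapsto\|F'(\cdot,\beta)\|_\kappa$. ∎

**Proof of Lemma 4.** It suffices to show that, at every $\theta$ with entries in $[0,1/2]$, the derivative of $\mathbb P_\theta(\mathcal E)$ in the direction $\mathbf 1_G$ has magnitude at most $22\sqrt{|G|}$. Write $\mathcal B_G=\bigcup_{k\in G}\mathcal B_k$. We fix $t$ in Steps 1 to 3 and average over it in Step 4.

**Step 1: The derivative.** For $i\in\mathcal B_k$ with $k\in G$, put $c_i=1/(1-\theta_k)\in[1,2]$. The pair $(x_i,y_{i+t})$ equals $(\alpha,\beta)\in\{\pm1\}^2$ with probability $p\omega(1+\theta_k\alpha\beta)/4$. The probabilities of its other values do not depend on $\theta_k$. The derivative $p\omega\alpha\beta/4$ equals $c_i\alpha\beta$ times the probability that the pair is free and has value $(\alpha,\beta)$.

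Let $\mathcal U$ be the set of $i\in\mathcal B_G$ whose pair is free. By the product rule, the derivative of $\mathbb P_\theta(\mathcal E\mid t)$ is
$$\Gamma_t=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\in\mathcal U}c_i\,x_i\,y_{i+t}\Big].$$

Form patterns $V$ and $W$ from $x$ and $y$ by replacing every sign outside a tied pair with a star. The patterns together determine $\mathcal U$. Given $(V,W)$, the strings $x$ and $y$ are independent random completions of $V$ and $W$. They remain independent when we also condition on $f(x)$ and $g(y)$. Setting
$$\mu_i=\mathbb E[x_i\mid V,f(x)],\qquad\nu_i=\mathbb E[y_{i+t}\mid W,g(y)],$$
we obtain $\Gamma_t=\mathbb E[\mathbf 1_{\mathcal E}\sum_{i\in\mathcal U}c_i\mu_i\nu_i]$.

Define the matrix $P_{ij}=\mathbb E[\mu_i\mu_j\mid V]$ on the indices $\{i\in\mathcal B_G:V_i=\star\}$. Define $Q_{ij}=\mathbb E[\nu_i\nu_j\mid W]$ on the indices $\{i\in\mathcal B_G:W_{i+t}=\star\}$. Cauchy–Schwarz and conditional independence give
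$$\Gamma_t^2\le\mathbb E\sum_{i,j\in\mathcal U}c_ic_jP_{ij}Q_{ij}\le2\,\mathbb E\sum_{\substack{i,j\in\mathcal U\\i\ne j}}(P_{ij}^2+Q_{ij}^2)+4\sum_{i\in\mathcal B_G}\mathbb E[h_i(V)h'_{i+t}(W)].\tag{7}$$
Here we used $P_{ii}=h_i(V)$ and $Q_{ii}=h'_{i+t}(W)$.

To relate these terms to the loads, form $\bar V$ and $\bar W$ by independently replacing stars of $V$ and $W$ with fresh uniform signs. For both slots of a pair belonging to block $k$, use replacement probability $1-\frac1{2(1-\omega_k\theta_k)}\in[0,1/2]$. For unpaired slots, use $1/2$. Each of $\bar V$ and $\bar W$ then has exactly the reference distribution. The two replacements are independent given $(V,W)$, so Lemma 3 gives
$$\mathbb Eh_i(V)\le2\eta_i,\qquad\mathbb Eh'_j(W)\le2\eta'_j,\qquad\mathbb E[h_i(V)h'_j(W)]\le4\,\mathbb E[h_i(\bar V)h'_j(\bar W)].\tag{8}$$

**Step 2: Off-diagonal terms.** For every real vector $(u_i)$, Jensen's inequality gives
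$$\mathbb E\Big[\Big(\sum_iu_i\mu_i\Big)^2\,\Big|\,V\Big]\le\mathbb E\Big[\Big(\sum_iu_ix_i\Big)^2\,\Big|\,V\Big]=\sum_iu_i^2.$$
Thus $0\preceq P\preceq I$, and so $\sum_{i,j}P_{ij}^2\le\operatorname{tr}P$.

The matrix $P$ is determined by $V$. Given $V$, each of its indices belongs to $\mathcal U$ independently, with probability $\omega(1-\theta_k)/(1-\omega\theta_k)\le\omega$. Hence $\mathbb E\sum_{i\ne j\in\mathcal U}P_{ij}^2\le\omega^2\,\mathbb E\operatorname{tr}P$. The same argument applies to $Q$, conditioning on $W$. By (8) and lightness, the first term on the right of (7) is at most
$$2\omega^2(\mathbb E\operatorname{tr}P+\mathbb E\operatorname{tr}Q)\le4\omega^2\sum_{k\in G}m_k\le4|G|.\tag{9}$$

**Step 3: Diagonal terms.** Fix $i\in\mathcal B_G$. We can write
$$h_i(\bar V)=\mathbf 1[\bar V_i=\star]\cdot F,\qquad h'_{i+t}(\bar W)=\mathbf 1[\bar W_{i+t}=\star]\cdot F',$$
where $F$ and $F'$ are $[0,1]$-valued functions of the remaining slots of $\bar V$ and $\bar W$. Their means are $2\eta_i/p$ and $2\eta'_{i+t}/p$. The two indicators are independent of $(F,F')$, and both equal $1$ with probability at most $p\omega$.

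The remaining pairs $(\bar V_j,\bar W_{j+t})$ are independent. Each takes any given pair of non-zero symbols with probability at most $p\omega\le(p/4)^2$, while every non-zero symbol has marginal probability at least $p/4$. Pair each unpaired slot with a constant. Lemma 5 now applies to $F$ and $F'$.

Since $T^{12p}=e$, every $u\ge0$ satisfies $u^{1-12p}\le e(u+1/T)$, as one sees by treating $u\le1/T$ and $u>1/T$ separately. Combining these facts with (8),
$$\mathbb E[h_i(V)h'_{i+t}(W)]\le\frac{16e^2\omega}p\Big(\eta_i+\frac1T\Big)\Big(\eta'_{i+t}+\frac1T\Big).\tag{10}$$

**Step 4: Averaging over the lag.** The numbers $\eta_i$ and $\eta'_j$ do not depend on $t$. For $i\in\mathcal B_k$, the slot $i+t$ is uniform over $T$ slots of $\mathcal B_k\cup\mathcal B_{k+1}$. Summing (10) over $i\in\mathcal B_k$ and averaging over $t$ therefore gives at most
$$\frac{16e^2\omega}{pT}\Big(1+\sum_{i\in\mathcal B_k}\eta_i\Big)\Big(2+\sum_{j\in\mathcal B_k\cup\mathcal B_{k+1}}\eta'_j\Big)\le16e^2\omega^4\Big(\frac{m_k+3}2\Big)^2\le16e^2.$$
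With (7) and (9), this yields $\mathbb E_t\Gamma_t^2\le(4+64e^2)|G|\le22^2|G|$. Hence $|\mathbb E_t\Gamma_t|\le22\sqrt{|G|}$. ∎

**Putting everything together.**

**Proof of Theorem 3.** Take $L_0=2T_0$ and $c=\omega(T_0)\le1/40000$. Let $T$ be the largest integer in $[T_0,L/2]$ with $\omega(T)\ge\gamma$. Either $T=\lfloor L/2\rfloor$, or $\omega(T)\le2\omega(T+1)<2\gamma$. In both cases,
$$\gamma/\omega=\Omega\big(\min\{1,\ \gamma(L/\log L)^{1/3}\}\big).\tag{11}$$
Set
$$q=\Big\lfloor\Big(\frac\gamma{32000\,\sigma}\Big)^2\Big\rfloor\ge1,\qquad K=q\Big\lceil\frac\omega\gamma\Big\rceil,\qquad N=4pKT=\frac{4K}{\omega^3},\qquad R=\frac{\sqrt q}{2000\,\omega^2}.$$
Since $q\omega/\gamma\le K\le2q\omega/\gamma$, we have $\gamma N\ge4q/\omega^2$ and $\sigma N\le8\sigma q/(\gamma\omega^2)\le R/2$.

The instance fits in dimension $n$. Indeed, $T=1/(p\omega^3)\le1/(16\omega^4)$, so the vectors have length at most $4KT\le q/(2\gamma\omega^3)\le\sigma^{-2}\gamma^{-2}\le\sigma^{-4}$. We pad them with zeros. All lags $2t$ are below $L$.

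We will show that $m>K/(600\omega^2)$. This quantity is $\Omega(\gamma/(\omega\sigma^2))$, so the theorem then follows from (11). Suppose instead that $m\le K/(600\omega^2)$.

*Fixing the seed.* Choose $q$ active blocks uniformly at random. Draw their parameters independently from the density $\phi(u)=8\sin^2(4\pi u)$ on $[0,1/4]$, and then draw $(t,x,y)$ from $\mathbb P_\theta$.

Each vector has a binomial number of ones, with mean at most $N/2$. Given the active set, $\theta$ and $t$, the count $z_{2t}$ has mean and variance at most $q/\omega^2\le\gamma N/4$. By Chebyshev's inequality, the input violates the assumptions of the theorem with probability at most $4/N+\omega^2<0.01$. Also, $|z_{2t}-\psi(\theta)|\le10\sqrt q/\omega\le R/2$ with probability at least $0.99$. We can therefore fix a seed for which the estimate $\hat z$ satisfies $|\hat z-\psi(\theta)|\le R$ with probability at least $0.64$.

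For a given active set, define $\operatorname{hit}(\theta,\theta')=\mathbb P_{\theta'}(|\hat z-\psi(\theta)|\le R)$. We have shown that $\mathbb E\operatorname{hit}(\theta,\theta)\ge0.64$.

*Moving the light blocks.* The loads are now fixed and sum to at most $6m$, so at most $K/100$ blocks are not light. Let $G$ be the set of light active blocks. By Markov's inequality, $|G|\ge q/2$ with probability at least $0.98$. Put $s=1/(200\sqrt q)$ and $\theta'=\theta+s\mathbf 1_G$. All entries of $\theta'$ are at most $1/2$, so Lemma 4 gives
$$\mathbb E\operatorname{hit}(\theta,\theta')\ge0.64-22/200=0.53.\tag{12}$$

Extended by zero, $\sqrt\phi$ is Lipschitz and its derivative has $L_2$ norm $4\pi$. Hence $\|\sqrt{\phi(\cdot-s)}-\sqrt\phi\|_2\le4\pi s$. The squared $L_2$ distance between root densities is subadditive over products, and that distance bounds total variation. So, given the active set, the laws of $\theta$ and $\theta'$ are within total variation distance $4\pi s\sqrt q<0.07$. It follows that
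$$\mathbb E\operatorname{hit}(\theta',\theta')\ge0.57.\tag{13}$$

When $|G|\ge q/2$, equation (3) gives $\psi(\theta')-\psi(\theta)\ge\sqrt q/(800\omega^2)>2R$. No estimate is then within $R$ of both values, so $\operatorname{hit}(\theta,\theta')+\operatorname{hit}(\theta',\theta')\le1$. The expectation of this sum is therefore at most $1.02$. By (12) and (13) it is at least $1.10$, a contradiction. ∎

**Proof of Theorem 2, part 1.** Take $\epsilon_0=c^{3/2}$, $\gamma=(\epsilon/c)^2\le c$ and $\sigma=c\gamma=\epsilon^2/c$. Then $n\ge\epsilon^{-8}\ge\sigma^{-4}$. On the inputs of Theorem 3 we have $\epsilon\Delta_t\le\epsilon\sqrt\gamma N=\sigma N$. So Theorem 3 applies and gives the stated bound. ∎

### A.3 Analysis of the Matching Sketch

**Proof of Theorem 2, part 2.** The $1/\epsilon^4$ bound was proved in Section 3. For the other bound we analyze Algorithms 1 and 2 on unit vectors. We regard $Y_{k,j}$ as defined at every level $j$, independently of all the $J_k$.

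**Size.** For every $u>0$ we have $\Pr[r_{J_k}A_k\ge u]\le MA_k/u$. So the header of window $k$ and the possible copy of the whole window cost $O(MA_k)$ numbers in expectation.

Samples are stored only at levels with $1\le r_jA_k<\ell$, and there are at most $1+\log_2\ell$ such levels. By Lemmas 1 and 2, each contributes at most $2^{-j}(\lambda+2)r_jA_k=(\lambda+2)MA_k$ samples in expectation. The same holds for the windows $\mathbf v_k$. By (4), the expected size is $O(M\lambda\log\ell)$.

**An idealized estimator.** At a level governed by rule 2 we have $\rho^2D_k^2\le D_k/r_j$. By Lemma 1, each frequency estimate is then farther than $\tau_{k,j}$ from $z^{(k)}$ with probability at most $2/9$. By Hoeffding's inequality, the median is that far with probability at most $e^{-\lambda/8}$. When this happens, set $Y^*_{k,j}=z^{(k)}$. In all other cases set $Y^*_{k,j}=Y_{k,j}$.

Let $Z^*$ be the output of Algorithm 2 with $Y^*$ in place of $Y$. It differs from the true output with probability at most
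$$\sum_k\ \sum_{j:\,r_jA_k\ge1}2^{-j}e^{-\lambda/8}\le2Me^{-\lambda/8}\le1/10.$$

**Telescoping.** Put $e_{k,j}=Y^*_{k,j}-z^{(k)}$. For each $k$ this is zero for all large $j$. Indeed, either one window is zero, or position sampling eventually becomes exact.

The variables $\zeta_{k,j}=2^j\mathbf 1[J_k\ge j]$ form a martingale in $j$, with $\zeta_{k,0}=1$ and $\mathbb E(\zeta_{k,j+1}-\zeta_{k,j})^2=2^j$. Summation by parts gives
$$Z^*-z_t=\sum_k\sum_{j\ge0}(\zeta_{k,j}-\zeta_{k,j+1})\,e_{k,j}.$$
The increments are orthogonal across all pairs $(k,j)$ and are independent of the errors. Therefore
$$\mathbb E(Z^*-z_t)^2=\frac1M\sum_k\sum_{j\ge0}r_j\,\mathbb Ee_{k,j}^2.\tag{14}$$

**Summing over levels.** Fix $k$ and split the inner sum according to the rule used.

- *Rule 1.* Here $e_{k,j}=-z^{(k)}$. By (1), each term is at most $w_kr_j\min(A_k,B_k)$. Since $r_j\min(A_k,B_k)<1$ and the rates double, these terms sum to at most $2w_k$.
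- *Rule 2.* By (1) and (2), $e_{k,j}^2\le\tau_{k,j}w_k$, so each term is at most $3w_k\sqrt{r_jD_k}$. Since $r_jD_k<\ell^{2/3}$, these terms sum to at most $11\ell^{1/3}w_k$.
- *Rule 3.* By Lemma 2, each term is at most $w_k(1+2\ell/(r_jD_k))$, and it vanishes unless $1\le r_j\min(A_k,B_k)<\ell$. Since $r_jD_k\ge\ell^{2/3}$, these terms sum to at most $(1+\log_2\ell+4\ell^{1/3})w_k\le7\ell^{1/3}w_k$.

Substituting into (14) and using (4),
$$\mathbb E(Z^*-z_t)^2\le\frac{20\,\ell^{1/3}}M\sum_kw_k\le\frac{\epsilon^2\Delta_t^2}{10}.$$
So $|Z^*-z_t|\le\epsilon\Delta_t$ with probability at least $9/10$. Discard any sketch that exceeds $100$ times the bound on its expected size. The total failure probability is then at most $0.1+0.1+0.02<1/3$. The median of $O(\log(1/\delta))$ independent copies has the stated size and success probability.

**Bits.** Suppose the entries are integers of magnitude $n^{O(1)}$. Store the sampled entries and all squared norms before normalization, as exact integers. Store each rounded Fourier coefficient as two integer multiples of its grid step. These multiples have magnitude at most $\sqrt{2\ell}/\rho$. Together with the labels for window, level, repetition and index, every stored number takes $O(\log(n/\epsilon))$ bits. The same encoding works for the sketch of Fact 1. ∎
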